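\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathcal{R}}

\title{\bf Minimax Inference for Non-Probability Samples with Error-Prone Auxiliary Information and Small Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a reference sample records auxiliary variables with error, the units it shares with a non-probability sample can be used to correct selection bias. Ang, Clark, Loong and Holmberg recently gave a consistency theorem for Inverse Probability Weighting in this setting. We determine how much overlap the correction requires. Let $n$ be the reference sample size, $m$ the expected overlap, $K$ the number of categories of the error-prone variables and $\rho$ their identifying strength. We construct a weighted estimator whose mean squared error is at most of order
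\[
\frac{1}{m\rho^2}+\frac{K}{m^2\rho^4}+\frac{K^2}{nm^2\rho^4},
\]
and prove a matching minimax lower bound. The upper bound holds as written when the true covariates take a bounded number of values or $\rho$ is fixed. For general logistic models its first term gains a power of $\log(e/\rho)$. Consistent estimation is thus possible even when almost no category contains a linked unit. We also obtain the minimax rate for continuous error-prone variables. For a fixed population distribution and general designs, the estimator is consistent whenever the mean is identified, with no smoothness assumption on the measurement error. A normal limit and a closed-form variance estimator are provided.
\end{abstract}

\section{Introduction}

A non-probability sample is commonly reweighted by comparing its covariates with those of a reference probability sample. The comparison yields estimated participation probabilities, and hence an Inverse Probability Weighted (IPW) estimator \citep{chen}. It presumes that both sources measure the same covariates. An outdated frame or a different classification breaks this presumption.

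\citet{ang} study the case where the reference sample holds error-prone covariates and the two samples can be linked. Their main theorem states that the IPW estimator is consistent when the participation model is fitted with a score containing the true conditional density of the correct covariates. In practice they approximate this score by kernel regression on the linked units. The theorem gives no rate for the estimator of the mean. Their simulations show bias when the overlap is small, and they leave open how to plan a reference sample with enough overlap.

An error-prone measurement that is unrelated to participation given the true value is a nonresponse instrument, or shadow variable \citep{dh,wang}. Such variables underlie generalised calibration \citep{chang}. When the instrument is observed for every unit, efficient estimators are given by \citet{mk21} and \citet{ai}. The latter allow $o(N^{1/3})$ moment conditions with $N$ units. For data integration, \citet{lee} obtain root-$N$ inference in a semiparametric participation model, with both samples of order $N$ and rate conditions on nuisance estimators. \citet{mk26} derive efficient estimators when the reference sample observes the variables driving participation. \citet{bucker} examines a single shadow variable whose relevance vanishes. These papers do not determine the risk as a function of the overlap.

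Two other literatures supply ideas that we use. Removing own-observation terms from a quadratic criterion is the jackknife device for many instruments \citep{angrist,newey,laan}. \citet{ms} show that, in linear models with $K$ instruments, the concentration parameter must outgrow $\sqrt K$. In testing the closeness of discrete distributions, \citet{chan} normalise cell statistics by observed counts. Thresholds of the form $\sqrt K+K/\sqrt n$ arise in that problem with unequal sample sizes \citep{bv,dk}, and in likelihood-free testing \citep{gp}. \citet{gjps} consider tests about a mixture weight under a kernel distance.

This paper finds the minimax risk for estimating the population mean in the model of \citet{ang}, as a joint function of the overlap, the reference sample size, and the resolution and strength of the error-prone variables. To our knowledge this risk was unknown, even when the reference source is a census. Our estimator does not estimate the measurement error distribution, and its risk bound holds at every sample size. With $K$ categories of fixed strength, uniformly consistent estimation is possible exactly when the overlap outgrows $\sqrt K+K/\sqrt n$. For a census and a non-vanishing participation rate, this gives the root-$N$ rate up to $K=O(N)$ and consistency up to $K=o(N^{3/2})$. Neither range can be enlarged. We also give a necessary and sufficient condition for consistency at a fixed distribution.

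Section \ref{sec:setup} sets out the model and Section \ref{sec:method} the estimator. Section \ref{sec:results} states the results, and Section \ref{sec:end} discusses their limits. The longer proofs are in the Supplementary Material that follows.

\section{Basic Setup}\label{sec:setup}

The population has $N$ units, and the target is $\mu_y=N^{-1}\sum_{i=1}^Ny_i$. Write $v=(x,z)$ for the true covariates and $w=(x^*,z)$ for their error-prone counterpart. The reference sample $A$ has size $n_A$, inclusion probabilities $\pi_i^A$ and design weights $d_i^A=1/\pi_i^A$. It records $w_i$. The non-probability sample $B$ records $(y_i,v_i)$. Let $\delta_i=I(i\in B)$. The samples are linked without error, so $\delta_i$ is known for $i\in A$.

The following assumptions, with a fixed constant $M>1$, apply throughout.
\begin{itemize}
\item[\textbf{A1}] \textit{Participation}: The vectors $(y_i,v_i,w_i)$ are independent with common law $P$, and $|y_i|\le M$. Let $\F$ be generated by these vectors, the $\pi_i^A$ and $A$. Given $\F$, the $\delta_i$ are independent with success probabilities $\pi(v_i;\theta_0)$.
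\item[\textbf{A2}] \textit{Parametric model}: $\theta_0$ lies in a fixed compact rectangle $\Theta\subset\mathbb R^p$ with non-empty interior. For some $b\in(0,1]$, we have $b/M\le\pi(v;\theta)\le\min(Mb,1-1/M)$. The derivatives of $\log\pi(v;\theta)$ in $\theta$ of orders $1,\dots,p+2$ are continuous and bounded by $M$.
\item[\textbf{A3}] \textit{Design weights}: For a nominal sample size $n\in[1,N]$, the scaled weights $\omega_i=nd_i^A/N$ lie in $[1/M,M]$.
\end{itemize}

Assumption \textbf{A1} is a joint form of the ignorability, independence and non-differential error assumptions of \citet{ang}, with the two samples selected independently. It leaves the law of $w$ given $v$ unrestricted. The number $b$ is the order of the participation rate, and both $b$ and $n/N$ may tend to zero. The expected size of $A\cap B$ is within constant factors of
\[
m=nb .
\]
The leading example of \textbf{A2} is the logistic model
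\begin{equation}\label{logit}
\pi(v;\theta)=\frac{b\exp(\theta^Tv)}{1+b\exp(\theta^Tv)},
\end{equation}
where $v$ is bounded and includes a constant. Here $b$ only positions the range of the intercept, and we take $M$ large enough that also $\|v\|\le M$.

Below, $c$ and $C$ are positive constants that may change between occurrences. Unless stated otherwise, they depend only on $M$, $p$ and $\Theta$.

\section{Proposed Method}\label{sec:method}

For $i\in A$ define the residual
\[
\xi_i(\theta)=\omega_i\Bigl\{\frac{\delta_i}{\pi(v_i;\theta)}-1\Bigr\}.
\]
It is observed, because it equals $-\omega_i$ when $v_i$ is unavailable. Partition the range of $w$ into non-random cells $\W_1,\dots,\W_K$. For categorical $w$ these can be the categories. Let $A_k=\{i\in A:w_i\in\W_k\}$, $n_k=|A_k|$ and $\lambda_k=(n_k+n/K)^{-1}$. Define
\begin{equation}\label{crit}
Q(\theta)=\sum_{k=1}^KQ_k(\theta),\qquad
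Q_k(\theta)=\lambda_k\sum_{i\ne j\in A_k}\xi_i(\theta)\xi_j(\theta),
\end{equation}
where the inner sum is over ordered pairs. Let $\hat\theta$ be a measurable minimiser of $Q$ on $\Theta$. The proposed estimator is
\[
\hat\mu=\hat\mu(\hat\theta),\qquad
\hat\mu(\theta)=\frac{\sum_{i\in B}y_i/\pi(v_i;\theta)}{\sum_{i\in B}1/\pi(v_i;\theta)},
\]
with $\hat\mu(\theta)=0$ if $B$ is empty.

To measure what the cells reveal about $\theta_0$, put
\[
u(v;\theta)=\frac{\pi(v;\theta_0)}{\pi(v;\theta)}-1,\qquad
g_k(\theta)=E\{I(w\in\W_k)u(v;\theta)\}.
\]
Thus $g_k(\theta)$ is the expected error in the population share of cell $k$ when $B$ is weighted using $\theta$. We say that the partition has \emph{strength} $\rho\in(0,1]$ if
\begin{equation}\label{strength}
\sum_{k=1}^K|g_k(\theta)|\ge\rho\|\theta-\theta_0\|\qquad\text{for all }\theta\in\Theta .
\end{equation}
This condition places no lower bound on any cell probability, and the estimator does not use $\rho$.

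\begin{remark}
The inner sum in \eqref{crit} equals $(\sum_{A_k}\xi_i)^2-\sum_{A_k}\xi_i^2$, so one evaluation of $Q$ takes $O(n_A)$ operations. The criterion remains defined when a cell has no linked unit, whereas a within-cell regression on the linked units does not.
\end{remark}

\begin{remark}
The outcome may be a component of $v$. The results therefore also cover nonignorable participation with an instrument in $w$.
\end{remark}

\section{Consistency, Optimality and Variance Estimation}\label{sec:results}

We first bound the noise and the signal in $Q$. For random functions $f_i,f_i'$ on $\Theta$, write
\[
[f,f']=\sum_k\lambda_k\sum_{i\ne j\in A_k}f_if_j'.
\]
Let $\G$ be a $\sigma$-field that determines the sets $A_k$, and put $\bar f_i=E(f_i\mid\G)$ and $\tilde f_i=f_i-\bar f_i$.

\begin{lemma}\label{lem:noise}
Suppose the pairs $(f_i,f_i')$, $i\in A$, are independent given $\G$. Suppose these functions and their derivatives up to order $p$ are bounded and continuous, with conditional means at most $C$ in absolute value and conditional second moments at most $C/b$. Then
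\[
E\Bigl(\sup_\Theta[\bar f,\tilde f']^2\Bigm|\G\Bigr)\le\frac{Cn_A}{b},\qquad
E\Bigl(\sup_\Theta[\tilde f,\tilde f']^2\Bigm|\G\Bigr)\le\frac{C\min(K,n_A)}{b^2}.
\]
For the contribution of cell $k$ alone, the bounds are $Cn_k/b$ and $C/b^2$.
\end{lemma}

\begin{proof}
Fix $\theta$. The first form is a sum of independent centred terms with bounded coefficients, since $\lambda_kn_k\le1$. In the second, terms belonging to different unordered pairs are uncorrelated. Its second moment is thus at most $Cb^{-2}\sum_k\lambda_k^2n_k(n_k-1)\le Cb^{-2}\min(K,n_A)$. By the product rule, the same bounds hold for derivatives up to order $p$. Now take expectations in
\begin{equation}\label{sob}
\sup_\Theta F^2\le C\sum_{\alpha\in\{0,1\}^p}\int_\Theta(\partial^\alpha F)^2,
\end{equation}
which follows from the fundamental theorem of calculus applied in each coordinate.
\end{proof}

When $\G\subset\F$, Assumptions \textbf{A1}--\textbf{A3} give the required moment bounds for $\xi_i$ and for its first and second derivatives. We decompose
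\[
Q=S+2L+R,\qquad S=[\bar\xi,\bar\xi],\quad L=[\bar\xi,\tilde\xi],\quad R=[\tilde\xi,\tilde\xi].
\]
Since $\bar\xi_i(\theta_0)=0$, we have $S(\theta_0)=L(\theta_0)=0$. The finite-sample results use the following designs, which include a census.
\begin{itemize}
\item[\textbf{A4}] \textit{Design}: Either $A$ is a simple random sample of size $n$, or it is a Poisson sample, the vectors $(y_i,v_i,w_i,\pi_i^A)$ are independent and identically distributed, and $E\pi_i^A=n/N$.
\end{itemize}

\begin{lemma}\label{lem:signal}
Assume \textbf{A1}--\textbf{A4} and \eqref{strength}, and let $\G$ be generated by $A_1,\dots,A_K$. With probability at least $1-C(n+K)/(\rho n)^2$,
\[
S(\theta)\ge c\,\frac{\rho^2n^2}{n+K}\|\theta-\theta_0\|^2\qquad\text{for all }\theta\in\Theta .
\]
\end{lemma}

Together, the two lemmas yield the main upper bound.

\begin{theorem}\label{thm:upper}
Assume \textbf{A1}--\textbf{A4} and \eqref{strength}. Let $\Lambda$ be the smallest of $\rho^{-2}$, $K$ and the number of values taken by $v$. Then
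\begin{equation}\label{upper}
E\|\hat\theta-\theta_0\|^2+E(\hat\mu-\mu_y)^2\le
C\min\Bigl\{1,\ \frac{\Lambda}{m\rho^2}+\frac{K}{m^2\rho^4}+\frac{K^2}{nm^2\rho^4}\Bigr\}.
\end{equation}
In the logistic model \eqref{logit}, the bound also holds with $\Lambda=\log^p(e/\rho)$.
\end{theorem}

Lemma \ref{lem:signal} and Theorem \ref{thm:upper} are proved in Sections S1 and S2.

\subsection{The overlap that every estimator needs}

All three terms in \eqref{upper} are needed even for one binary covariate. By the \emph{binary model} we mean \eqref{logit} with $v=(1,x)^T$, $y=x\in\{-1,1\}$ and $\Theta=[-2,2]^2$, under simple random sampling or Poisson sampling with $\pi_i^A=n/N$. Put
\[
\R(K,\rho)=\frac{1}{m\rho^2}+\frac{K}{m^2\rho^4}+\frac{K^2}{nm^2\rho^4}.
\]

\begin{theorem}\label{thm:lower}
In the binary model, let $\mathcal P(K,\rho)$ consist of all $(P,\theta_0)$ for which $w\in\{1,\dots,K\}$ and the partition into single values has strength $\rho$. There are absolute positive constants $c,C,\rho_0,N_0$ such that, for all $K\ge2$, $\rho\le\rho_0$, $N\ge N_0$, $1\le n\le N$ and $0<b\le1$,
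\[
c\min\{1,\R(K,\rho)\}\le\inf_{\check\mu}\sup_{\mathcal P(K,\rho)}E(\check\mu-\mu_y)^2\le C\min\{1,\R(K,\rho)\}.
\]
The infimum is over all estimators based on the two linked samples. In particular, a uniformly consistent estimator exists if and only if
\begin{equation}\label{threshold}
\frac{m\rho^2}{\sqrt K+K/\sqrt n}\longrightarrow\infty .
\end{equation}
\end{theorem}

The upper bound is Theorem \ref{thm:upper} with $\Lambda\le2$. The lower bound is proved in Section S3.

\begin{remark}
For fixed $\rho$ and $K\le n$, condition \eqref{threshold} reads $m/\sqrt K\to\infty$. It allows $m/K\to0$, in which case the fraction of categories containing a linked unit tends to zero. Theorem \ref{thm:lower} also gives a planning rule for equal-probability designs. A small root mean squared error $\epsilon$ requires, and is achieved by, a reference sample of order
\[
\max\Bigl\{\frac1{b\rho^2\epsilon^2},\ \frac{\sqrt K}{b\rho^2\epsilon},\ \Bigl(\frac{K}{b\rho^2\epsilon}\Bigr)^{2/3}\Bigr\},
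\]
provided the population is that large.
\end{remark}

Now let $w\in[0,1]^d$ and $\gamma(w;\theta)=E\{u(v;\theta)\mid w\}$. For $0<\beta\le1$, let $\mathcal H(\beta,\rho)$ consist of all $(P,\theta_0)$ such that, for all $\theta$ and all $w,w'$ in the support,
\[
E|\gamma(w;\theta)|\ge\rho\|\theta-\theta_0\|,\qquad
|\gamma(w;\theta)-\gamma(w';\theta)|\le\|\theta-\theta_0\|\,\|w-w'\|^\beta .
\]
The marginal law of $w$ is unrestricted.

\begin{corollary}
In the binary model, for small $\rho$ and $N\ge N_0$, the minimax mean squared error over $\mathcal H(\beta,\rho)$ is of order $\min\{1,\R(\rho^{-d/\beta},\rho)\}$, with constants depending on $d$ and $\beta$. It tends to zero if and only if
\[
m\rho^{2+d/(2\beta)}\to\infty\qquad\text{and}\qquad m\sqrt n\,\rho^{2+d/\beta}\to\infty .
\]
These conditions suffice for uniform consistency in every logistic model satisfying \textbf{A1}--\textbf{A4}.
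\end{corollary}

\begin{proof}
Use $K\asymp\rho^{-d/\beta}$ equal cubes of diameter at most $(\rho/2)^{1/\beta}$. Then $\gamma$ differs from its cell mean by at most $\rho\|\theta-\theta_0\|/2$. The partition has strength $\rho/2$, and Theorem \ref{thm:upper} applies. The logarithmic factor does not affect the threshold, because $\rho^{d/(2\beta)}\log^p(e/\rho)$ is bounded.

For the lower bound, the laws constructed in Section S3 have $\gamma$ varying between categories by at most $C\rho\|\theta-\theta_0\|$; see \eqref{gamlow}. Choose $K\asymp\rho^{-d/\beta}$ cubes at mutual distances at least $(C\rho)^{1/\beta}$. Replace each observed category by an independent uniform draw from its cube. This adds no information and places the laws of strength $\rho$ in $\mathcal H(\beta,\rho)$.
\end{proof}

\subsection{Fixed distributions and general designs}

We next drop \textbf{A4} and \eqref{strength}, and let $N\to\infty$. Constants may now depend on the fixed distribution, the model and the sequence of partitions.
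\begin{itemize}
\item[\textbf{A5}] \textit{Asymptotic framework}:
\begin{enumerate}
\item[(i)] $P$ and $\theta_0$ are fixed. The functions $u$ and $\nabla_\theta u$ converge uniformly to $u_\infty$ and $\nabla_\theta u_\infty$.
\item[(ii)] $N^{-1}\sum_{i\in A}d_i^Ah(v_i,w_i)\to Eh(v,w)$ in probability for each bounded measurable $h$.
\item[(iii)] The partition is $\mathcal C_{l_N}$, where $\mathcal C_1,\mathcal C_2,\dots$ are nested finite partitions generating the $\sigma$-field of $w$. Moreover, $l_N\to\infty$, $K=o(n)$ and $K=o(m^2)$.
\end{enumerate}
\end{itemize}
The convergence in (i) holds if the participation model does not change with $N$, and in \eqref{logit} with $b\to0$. Part (ii) is consistency of the Horvitz--Thompson estimator. Part (iii) can be arranged whenever $m\to\infty$, however slowly and whatever the dimension of $w$. Define
\[
\Theta_0=\bigl\{\theta:E\{u_\infty(v;\theta)\mid w\}=0\text{ a.s.}\bigr\},\qquad
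\dot u=\nabla u_\infty(v;\theta_0),\qquad r=\frac1m+\frac K{m^2}.
\]

\begin{theorem}\label{thm:fixed}
Assume \textbf{A1}--\textbf{A3} and \textbf{A5}.
\begin{enumerate}
\item[(a)] If $E\{y\,u_\infty(v;\theta)\}=0$ for every $\theta\in\Theta_0$, then $E(\hat\mu-\mu_y)^2\to0$.
\item[(b)] Suppose the participation model does not change with $N$, and the design depends on the population only through $w_1,\dots,w_N$. If the condition in (a) fails, there is another pair $(P',\theta_1)$ in the model such that no estimator is consistent under both pairs.
\item[(c)] If $\Theta_0=\{\theta_0\}$ and $E\{E(\dot u\mid w)E(\dot u\mid w)^T\}$ is nonsingular, then $\hat\theta-\theta_0$ and $\hat\mu-\mu_y$ are $O_p(\sqrt r)$.
\end{enumerate}
\end{theorem}

The proof is in Section S4. Part (a) gives both conclusions of the theorem of \citet{ang}, asymptotic unbiasedness and consistency, for an estimator computed from the data alone. It does not require $\theta_0$ to be identified. Part (b) shows that its condition cannot be dropped when the measurement error distribution is unknown.

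\subsection{Variance estimation}

Let $\hat\pi_i=\pi(v_i;\hat\theta)$ and $\hat a=\{\nabla^2Q(\hat\theta)\}^{-1}\nabla\hat\mu(\hat\theta)$. Define
\begin{align*}
\hat V&=\frac1{N^2}\sum_{i\in B}\frac{1-\hat\pi_i}{\hat\pi_i^2}(y_i-\hat\mu)^2,\\
\hat\Gamma&=\frac2N\sum_k\lambda_k\sum_{i\ne j\in A_k}\omega_i\delta_i\frac{1-\hat\pi_i}{\hat\pi_i^2}(y_i-\hat\mu)\nabla\xi_j(\hat\theta),\\
\hat\sigma^2&=\hat V-2\hat a^T\hat\Gamma+\sum_k\{\hat a^T\nabla Q_k(\hat\theta)\}^2 .
\end{align*}
These formulas need no resampling, imputation or joint inclusion probabilities.

\begin{theorem}\label{thm:clt}
Assume the conditions of Theorem \ref{thm:fixed}(c), with $\theta_0$ interior to $\Theta$ and $\max_kn_k=o_p(n)$. Suppose also that $n/N\to0$, that $\kappa=\Cov(y,\dot u)\ne0$, and that either $K=O(m)$ or $\sum_kn_k^2=O_p(n^2/K)$. Then $\hat\sigma^2$ is defined and positive with probability tending to one, and
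\[
(\hat\mu-\mu_y)/\hat\sigma\longrightarrow N(0,1)\quad\text{in distribution}.
\]
\end{theorem}

The proof is in Section S5. The conditions in the second sentence serve only to keep the variance of order $r$.

\section{Concluding Remarks}\label{sec:end}

Correcting selection bias needs far less overlap than learning the measurement error distribution in every category. The exact requirement is \eqref{threshold}, and the cell criterion \eqref{crit} attains it.

The optimality proved here concerns rates, and we do not claim the smallest asymptotic variance. When $v$ is continuous and $\rho\to0$, we have not determined whether the factor $\Lambda$ can be removed. The analysis assumes bounded outcomes, weights of comparable size, a correct participation model and exact linkage. It does not cover designs that oversample known members of $B$. Numerical performance remains to be studied.

\section*{Supplementary Material}

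\subsection*{S1. Proof of Lemma \ref{lem:signal}}

Under \textbf{A4}, the sampled records are independent and identically distributed given $A$. Let $q_k=\Pr(w_i\in\W_k\mid i\in A)$. Cells with $q_k=0$ have $g_k=0$ and may be ignored. Given $\G$, the $\xi_i$ are independent, and for $i\in A_k$ their mean is
\[
\gamma_k(\theta)=E\{\omega_iu(v_i;\theta)\mid i\in A_k\}=g_k(\theta)/q_k .
\]
Hence
\begin{equation}\label{Sform}
S(\theta)=\sum_k\phi(n_k)\gamma_k(\theta)^2,\qquad\phi(j)=\frac{j(j-1)}{j+n/K},
\end{equation}
and $\phi$ is nondecreasing on the nonnegative integers.

Let $\mathcal T=\{(\theta,a):\theta\in\Theta,\ \|a\|=1,\ \theta-\theta_0=\|\theta-\theta_0\|a\}$. On $\mathcal T$ define
\[
f_k(\theta,a)=\Bigl|a^T\int_0^1\nabla\gamma_k\{\theta_0+s(\theta-\theta_0)\}\,ds\Bigr|.
\]
These functions are bounded by a constant $C_1$ and are uniformly Lipschitz. For $\theta\ne\theta_0$ we have $f_k=|\gamma_k(\theta)|/\|\theta-\theta_0\|$, so $\sum_kq_kf_k\ge\rho$. With $\mathcal I=\{k:q_k\ge\rho/(2C_1K)\}$, it follows that $\sum_{\mathcal I}q_kf_k\ge\rho/2$.

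\emph{Poisson counts.} Extend the sampled cell labels to an infinite independent sequence with probabilities $q_k$. Let $\nu$ be an independent Poisson variable with mean $n/2$, and let $\nu_k$ count label $k$ among the first $\nu$ labels. The $\nu_k$ are independent Poisson variables with means $t_k=nq_k/2$. Since $En_A=n$ and $\Var(n_A)\le n$, Chebyshev's inequality gives $\Pr(\nu>n_A)\le6/n$. Outside this event, $\nu_k\le n_k$ for all $k$.

Let $P_k=\Pr\{\nu_k\ge\max(2,t_k/2)\}$ and $X_k=I\{\nu_k\ge\max(2,t_k/2)\}/P_k$. Chebyshev's inequality gives $1-P_k\le4/t_k$ for $t_k>4$. Combining this with the Poisson probabilities for $t_k\le8$ yields
\begin{equation}\label{Pk}
P_k\ge c\,\frac{t_k^2}{(1+t_k)^2},\qquad\Var(X_k)\le C(t_k^{-1}+t_k^{-2}).
\end{equation}

\emph{Two concentration bounds.} For independent centred variables $Y_k$,
\[
E\sup_{\mathcal T}\Bigl|\sum_kY_kf_k\Bigr|^2\le C\sum_kEY_k^2 .
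\]
This follows from symmetrisation and chaining \citep[Sections 2.2 and 2.3]{vw}. Indeed, given the $Y_k$, the symmetrised process has sub-Gaussian increments for $C(\sum Y_k^2)^{1/2}$ times the Euclidean metric on the bounded set $\mathcal T\subset\mathbb R^{2p}$. Take $Y_k=q_k(X_k-1)$ for $k\in\mathcal I$. By \eqref{Pk}, $\sum EY_k^2\le C(n+K)/n^2$. Therefore, outside an event of probability $C(n+K)/(\rho n)^2$,
\begin{equation}\label{lin}
\sum_{\mathcal I}q_kX_kf_k\ge\rho/4\qquad\text{for all }\theta\ne\theta_0 .
\end{equation}

Next let $D=\sum_{\mathcal I}X_k(1+t_k+n/K)$, so that $ED\le K+3n/2$. The terms with $t_k\ge1$ always total at most $C(n+K)$, since there $X_k\le C$. The remaining terms have $t_k\ge c\rho n/K$. Their sum has variance at most
\[
CK(1+n/K)^2\frac{K^2}{\rho^2n^2}=C(n+K)^2\frac{K}{\rho^2n^2}.
\]
Thus $D\le C(n+K)$ outside an event of probability $CK/(\rho n)^2$.

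\emph{Conclusion.} Exclude the three exceptional events. If $X_k\ne0$, then $n_k\ge\max(2,t_k/2)$ and $\phi(n_k)\ge c(1+t_k)^2/(1+t_k+n/K)$. By \eqref{Pk},
\[
\frac{q_k^2X_k^2}{\phi(n_k)}\le\frac{CX_k(1+t_k+n/K)}{n^2}.
\]
Applying the Cauchy--Schwarz inequality to the nonzero terms of \eqref{lin} gives
\[
\rho^2/16\le CDn^{-2}\sum_k\phi(n_k)f_k^2 .
\]
The lemma follows from \eqref{Sform}. \qed

\subsection*{S2. Proof of Theorem \ref{thm:upper}}

Use the same $\G$ as in Section S1. We first construct $Z_1,Z_2\ge0$ such that, for all $\theta$,
\begin{equation}\label{Z}
|L(\theta)|\le Z_1S(\theta)^{1/2}+Z_2\|\theta-\theta_0\|,\qquad
EZ_1^2\le\frac{C\Lambda}b,\qquad EZ_2^2\le\frac{C\Lambda\rho^2n}b .
\end{equation}
If $\Lambda=\rho^{-2}$, take $Z_1=0$ and $Z_2=\sup_\Theta\|\nabla L\|$, and apply Lemma \ref{lem:noise}.

For the other cases, consider vectors $h$ indexed by the cells with $n_k\ge2$. Put
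\[
\|h\|_A^2=\sum_k\phi(n_k)h_k^2,\qquad
\ell(h)=\sup_{\theta}\Bigl|\sum_k\lambda_k(n_k-1)h_k\sum_{i\in A_k}\tilde\xi_i(\theta)\Bigr|.
\]
Then $\ell$ is a seminorm. With $\gamma(\theta)=(\gamma_k(\theta))_k$, we have $S(\theta)=\|\gamma(\theta)\|_A^2$ and $|L(\theta)|\le\ell\{\gamma(\theta)\}$. Independence, \eqref{sob} and $\lambda_k(n_k-1)\le1$ give
\[
E\{\ell(h)^2\mid\G\}\le C\|h\|_A^2/b
\]
for $\G$-measurable $h$. Let $\mathcal V$ be a $\G$-measurable subspace with $\|\cdot\|_A$-orthonormal basis $h^{(j)}$, and set $Z_1^2=\sum_j\ell(h^{(j)})^2$. Then $\ell(h)\le Z_1\|h\|_A$ on $\mathcal V$, and $EZ_1^2$ is at most $C/b$ times any bound on $\dim\mathcal V$. The span of the vectors $\gamma(\theta)$ has dimension at most $K$, and at most the number of values of $v$. This proves \eqref{Z}, with $Z_2=0$, for those two choices of $\Lambda$.

In the logistic model, $u(v;\theta)=\{1-\pi(v;\theta_0)\}\{e^{-(\theta-\theta_0)^Tv}-1\}$. Hence
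\[
\gamma(\theta)=\sum_{|\alpha|\ge1}(\theta-\theta_0)^\alpha h_\alpha,\qquad
\|h_\alpha\|_A\le\sqrt{n_A}\,M^{1+|\alpha|}/\alpha!,
\]
with $\G$-measurable coefficients $h_\alpha$. Let $j_0=\lceil\log(e/\rho)\rceil$. Take $\mathcal V$ to be the span of the $h_\alpha$ with $|\alpha|\le j_0$, and let $\Pi$ be the orthogonal projection onto it. Its dimension is at most $(j_0+1)^p$. With $D_0=\max(1,\operatorname{diam}\Theta)$, put
\[
Z_2=\sum_{|\alpha|>j_0}D_0^{|\alpha|}\,\ell(h_\alpha-\Pi h_\alpha).
\]
Splitting $\gamma$ into $\Pi\gamma$ and $\gamma-\Pi\gamma$ gives the first inequality in \eqref{Z}. Minkowski's inequality gives
\[
(EZ_2^2)^{1/2}\le C\sqrt{n/b}\sum_{j>j_0}\frac{(pMD_0)^j}{j!}\le C\sqrt{n/b}\,e^{-j_0}\le C\rho\sqrt{n/b}.
\]
This establishes \eqref{Z} in every case. In every case we also have $\Lambda\ge1$ and $\Lambda\rho^2\le C$.

Let $Z_3=\sup_\Theta\|\nabla R\|$, so that $EZ_3^2\le C\min(K,n)/b^2$ by Lemma \ref{lem:noise}. Write $\Delta=\|\hat\theta-\theta_0\|$. From $Q(\hat\theta)\le Q(\theta_0)$ we get
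\[
S(\hat\theta)\le2Z_1S(\hat\theta)^{1/2}+(2Z_2+Z_3)\Delta,
\]
and hence $S(\hat\theta)\le4Z_1^2+2(2Z_2+Z_3)\Delta$. On the event of Lemma \ref{lem:signal}, this implies
\[
\Delta^2\le C\frac{n+K}{\rho^2n^2}Z_1^2+C\frac{(n+K)^2}{\rho^4n^4}(Z_2^2+Z_3^2).
\]
Off that event, $\Delta\le D_0$. Since $\min(K,n)(n+K)\le2nK$,
\[
E\Delta^2\le C\frac{\Lambda(1+K/n)^2}{m\rho^2}+C\frac{K(1+K/n)}{m^2\rho^4}+C\frac{1+K/n}{n\rho^2}.
\]
Using $m\le n$ and $\Lambda\rho^2\le C$ gives the stated bound for $\hat\theta$.

The gradient of $\hat\mu(\theta)$ is a weighted covariance of $y_i$ and $-\nabla\log\pi(v_i;\theta)$. It is bounded, so $|\hat\mu-\hat\mu(\theta_0)|\le C\Delta$. Define
\[
e_i=\frac{\delta_i}{\pi(v_i;\theta_0)}-1,\qquad U_0=\frac1N\sum_{i=1}^Ne_i,\qquad U=\frac1N\sum_{i=1}^Ne_i(y_i-\mu_y).
\]
Then $EU_0^2+EU^2\le C/(Nb)$. Also, even if $B$ is empty,
\begin{equation}\label{hajek}
\{\hat\mu(\theta_0)-\mu_y\}(1+U_0)=U .
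\end{equation}
Thus $|\hat\mu(\theta_0)-\mu_y|\le|U|+2M|U_0|$, whose second moment is at most $C/m$. All errors are bounded, which accounts for the minimum with $1$. \qed

\subsection*{S3. Proof of the lower bound in Theorem \ref{thm:lower}}

We use paired sign perturbations, as in \citet{paninski}, and large uninformative cells, as in \citet{batu} and \citet{dk}. Unlike in those testing problems, both hypotheses must have an informative $w$. We arrange that they have different means but the same distribution of each sample on its own.

\emph{The family.} Let $J=\lfloor K/2\rfloor$, and label $2J$ categories by $(l,j)$ with $1\le l\le J$ and $j=\pm1$. Take $0\le\epsilon\le1/4$, $0<\tau\le1/2$, weights $t_l>0$ and $\eta_l\in\{-1,0,1\}$. Put $q_l=t_l/(2\sum_{l'}t_{l'})$. For $s=\pm1$, set
\[
\Pr\{x=s,w=(l,j)\}=q_l\,\frac{1+s\epsilon}{2}\{1+\tau j\eta_l(s-\epsilon)\},\qquad
\Pr(\delta=1\mid x=s,w)=\frac b{2(1+s\epsilon)} .
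\]
The first expression equals $q_l[1+s\{\epsilon+\tau j\eta_l(1-\epsilon^2)\}]/2$. It is therefore a probability law, with $\Pr\{w=(l,j)\}=q_l$ and $Ey=\epsilon$. The participation odds divided by $b$ lie in $[0.4,2]$, so \eqref{logit} holds with some $\theta_0\in[-1,1]^2$.

For a given $\theta$, write $u(v;\theta)=u_0+u_1x$. The logistic formula for $u$ in Section S2 shows that $|u_0|+|u_1|\asymp\|\theta-\theta_0\|$. Moreover,
\begin{equation}\label{gamlow}
E\{u(v;\theta)\mid w=(l,j)\}=u_0+\epsilon u_1+\tau j\eta_l(1-\epsilon^2)u_1 .
\end{equation}
If $\eta_l\ne0$, the average over $j$ of the absolute value of \eqref{gamlow} is
\[
\max\{|u_0+\epsilon u_1|,\ \tau(1-\epsilon^2)|u_1|\}\ge c\tau\|\theta-\theta_0\|.
\]
So the strength is at least $c\tau$ whenever such pairs carry probability at least $1/101$. We take $\tau=C\rho$ with $C$ large enough to give strength $\rho$, and $\rho_0$ small enough that $\tau\le1/2$.

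\emph{The prior.} Put $t=100n/J$ and draw the $(t_l,\eta_l)$ independently. A \emph{light} pair has $t_l=t$ and a uniform sign $\eta_l$. A \emph{heavy} pair has $(t_l,\eta_l)=(1,0)$. If $t>1/100$, all pairs are light. Otherwise each pair is heavy with probability $t$.

In the latter case, Markov's inequality shows that with probability at least $0.98$ there are at most $50tJ\le J/2$ heavy pairs. The light pairs then carry probability at least $1/101$. In both cases the prior gives $\mathcal P(K,\rho)$ probability at least $0.98$. We compare the values $0$ and $\epsilon$ of $Ey$ under this prior.

\emph{Reduction to Poisson counts.} Give a unit type $s=x$ if $\delta=1$, and type $s=0$ otherwise. The type probabilities are $\varpi_{\pm1}=b/4$ and $\varpi_0=1-b/2$, whatever the parameters. The probability of type $s$ and category $(l,j)$ is $\varpi_sq_l(1+\tau j\eta_lh_s^\epsilon)$, where
\[
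h^\epsilon_{\pm1}=\pm1-\epsilon,\qquad h_0^\epsilon=\frac{b\epsilon}{2-b}.
\]
The data consist of $A$, the types of all units, and the categories of the units in $A$. Consider instead independent Poisson counts with means
\begin{equation}\label{pois}
t_l\varpi_s(1+\tau j\eta_lh_s^\epsilon)/2 .
\end{equation}
Their total is Poisson with mean at least $100n$. By Chebyshev's inequality, it falls below an independently drawn $n_A$ with probability at most $0.02$. Otherwise, order the counted points at random, assign the first $n_A$ to $A$, and draw the types outside $A$ from $\varpi$. This procedure uses no unknown parameter and reproduces the law of the data to within $0.02$ in total variation.

Let $\mathrm{KL}$ be the Kullback--Leibler divergence of the prior mixture of \eqref{pois} at $\epsilon$ from that at $0$. We claim that
\begin{equation}\label{KL}
\mathrm{KL}\le C\epsilon^2/\R(K,\rho).
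\end{equation}
The pairs are independent under each mixture, so $\mathrm{KL}\le J\chi^2$, where $\chi^2$ is the chi-squared divergence for one pair.

\emph{A second-moment identity.} Regard the counts for one pair as a Poisson process of points $(s,j)$. Take as base law the process with intensities $t\varpi_s/2$. A light pair has likelihood ratio
\[
F_\epsilon=\frac12\sum_{\eta=\pm1}\ \prod_{\text{points }(s,j)}(1+\tau j\eta h_s^\epsilon).
\]
Let $E_{a_1,a_0}$ denote expectation after the base intensities are multiplied by $a_1$ for $s=\pm1$ and by $a_0\le a_1$ for $s=0$. A Poisson process of intensity $\Xi$ satisfies $E\prod f=\exp\int(f-1)\,d\Xi$. Terms linear in $j$ cancel, so
\[
E_{a_1,a_0}(F_\epsilon F_{\epsilon'})=\cosh\Bigl(t\tau^2\sum_sa_{|s|}\varpi_sh_s^\epsilon h_s^{\epsilon'}\Bigr).
\]
Put $\zeta=tb\tau^2/2$. The argument of $\cosh$ equals $a_1\zeta$ when $\epsilon'=0$, and is at most $a_1\zeta(1+2\epsilon^2)$ when $\epsilon'=\epsilon$. Hence, if $a_1\zeta\le2$,
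\begin{equation}\label{cosh}
E_{a_1,a_0}(F_\epsilon-F_0)^2\le\cosh\{a_1\zeta(1+2\epsilon^2)\}-\cosh(a_1\zeta)\le Ca_1^2\zeta^2\epsilon^2 .
\end{equation}

\emph{Case 1: $t>1/100$ and $\zeta>1$.} Here $K\le Cn$ and $K\le Cm\rho^2$, so $\R\le C/(m\rho^2)$. By convexity, $\mathrm{KL}$ is at most the average divergence with the signs revealed. The divergence of a Poisson law with mean $a$ from one with mean $a'$ is at most $(a-a')^2/a'$. Thus
\[
\mathrm{KL}\le CJt\tau^2\sum_s\varpi_s(h_s^\epsilon-h_s^0)^2\le Cm\rho^2\epsilon^2 .
\]

\emph{Case 2: $t>1/100$ and $\zeta\le1$.} Here $K\le Cn$ and $m\rho^2\le CK$, so $\R\le CK/(m^2\rho^4)$. Let $\nu_1$ be the number of points with $s\ne0$, and let $a_1=(1-\tau^2)^{-1/2}\le1+\tau^2$. The arithmetic-geometric mean inequality gives $F_0\ge a_1^{-\nu_1}$. By a change of intensity and \eqref{cosh},
\[
\chi^2\le E_{1,1}\{a_1^{\nu_1}(F_\epsilon-F_0)^2\}=e^{(a_1-1)tb/2}E_{a_1,1}(F_\epsilon-F_0)^2\le C\zeta^2\epsilon^2 .
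\]
Thus $\mathrm{KL}\le Cm^2\rho^4\epsilon^2/K$.

\emph{Case 3: $t\le1/100$.} Here $K\ge n\ge m$, so $\R\le3K^2/(nm^2\rho^4)$. Let $\nu$ be the total number of points in the pair. The mixture has likelihood ratio $(1-t)F_\epsilon+te^{t-1}t^{-\nu}$. Keeping only its second term in the denominator of $\chi^2$ gives
\[
\chi^2\le\frac et\,E_{1,1}\{t^\nu(F_\epsilon-F_0)^2\}=\frac et\,e^{t^2-t}E_{t,t}(F_\epsilon-F_0)^2\le Ct\zeta^2\epsilon^2 .
\]
Thus $\mathrm{KL}\le CJt^3b^2\rho^4\epsilon^2\le Cnm^2\rho^4\epsilon^2/K^2$. This proves \eqref{KL}.

\emph{Conclusion.} Take $\epsilon^2=c_1\min\{1,\R(K,\rho)\}$ with $c_1$ a small absolute constant. By Pinsker's inequality, the Poisson mixtures are within $0.1$ in total variation. The two mixtures for the data are then within $0.14$. For any $\check\mu$, the event $|\check\mu-Ey|\ge\epsilon/2$ therefore has probability at least $0.43$ under one of them. After discarding prior mass $0.02$, it has probability at least $0.41$ under some member of $\mathcal P(K,\rho)$.

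Since $m\le N$, we have $N\epsilon^2\ge c_1\min(N,\rho^{-2})$. For suitable $N_0$ and $\rho_0$, Chebyshev's inequality gives $\Pr(|\mu_y-Ey|>\epsilon/4)\le0.1$. Under that member, $E(\check\mu-\mu_y)^2\ge0.3\,\epsilon^2/16$. \qed

\subsection*{S4. Proof of Theorem \ref{thm:fixed}}

From now on take $\G=\F$, so that $\bar\xi_i(\theta)=\omega_iu(v_i;\theta)$. Assumption \textbf{A5}(ii) with $h=1$ gives $n_A\le2Mn$ with probability tending to one, and we work on this event. Since $n/b+K/b^2=n^2r$, Lemma \ref{lem:noise} gives
\begin{equation}\label{unif}
\max_{|\alpha|\le2}\sup_\Theta|\partial^\alpha(Q-S)|=O_p(n\sqrt r)=o_p(n).
\end{equation}
As $Q(\hat\theta)\le Q(\theta_0)$ and $S(\theta_0)=0$, it follows that
\begin{equation}\label{basic}
S(\hat\theta)\le O_p(n\sqrt r)\,\|\hat\theta-\theta_0\|.
\end{equation}

Fix $l$. For $W\in\mathcal C_l$, put $\hat g_W=n^{-1}\sum_{i\in A}I(w_i\in W)\bar\xi_i$ and $g_W=E\{I(w\in W)u_\infty\}$. By \textbf{A5}, $\hat g_W$ and $\nabla\hat g_W$ converge pointwise in probability to $g_W$ and $\nabla g_W$. The convergence is uniform because the second derivatives of $\hat g_W$ are bounded. Both functions vanish at $\theta_0$, so uniformly in $\theta$,
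\begin{equation}\label{gconv}
|\hat g_W(\theta)-g_W(\theta)|\le o_p(1)\|\theta-\theta_0\|.
\end{equation}
The partition in use eventually refines $\mathcal C_l$, and $\sum_k\lambda_k^{-1}=n_A+n$. The Cauchy--Schwarz and triangle inequalities then give
\begin{equation}\label{Slow}
\begin{split}
S(\theta)&=\sum_k\lambda_k\Bigl\{\Bigl(\sum_{A_k}\bar\xi_i\Bigr)^2-\sum_{A_k}\bar\xi_i^2\Bigr\}\\
&\ge cn\Bigl(\sum_{W\in\mathcal C_l}|\hat g_W(\theta)|\Bigr)^2-CK\|\theta-\theta_0\|^2 .
\end{split}
\end{equation}

(a) Let $G_l=\sum_{W\in\mathcal C_l}|g_W|$. By \eqref{basic}--\eqref{Slow}, $G_l(\hat\theta)\to0$ in probability for each $l$. The $G_l$ are continuous and, by martingale convergence, increase to $E|E(u_\infty\mid w)|$. On any compact set disjoint from $\Theta_0$, some $G_l$ therefore has a positive minimum. Hence the distance from $\hat\theta$ to $\Theta_0$ tends to zero in probability.

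Since $Nb\ge m\to\infty$, Chebyshev's inequality gives
\[
\hat\mu(\theta)\to\frac{E[y\{1+u_\infty(v;\theta)\}]}{E\{1+u_\infty(v;\theta)\}}
\]
in probability. The convergence is uniform because $\nabla\hat\mu$ is bounded. The limit is continuous and equals $Ey$ on $\Theta_0$. Thus $\hat\mu-\mu_y\to0$ in probability, and in mean square by boundedness.

(b) Here $u=u_\infty$. Choose $\theta_1\in\Theta_0$ with $E\{yu(v;\theta_1)\}\ne0$, and define $dP'=\{1+u(v;\theta_1)\}\,dP$. This is a probability law with the same marginal for $w$ as $P$. It also satisfies $\pi(v;\theta_1)\,dP'=\pi(v;\theta_0)\,dP$. So $(w,\delta,\delta v,\delta y)$ has the same law under both pairs, and by the assumption on the design, so do the data. The limits of $\mu_y$ differ by $E\{yu(v;\theta_1)\}$.

(c) On the compact set $\mathcal T$ of Section S1, let
\[
F(\theta,a)=a^T\int_0^1\nabla u_\infty\{v;\theta_0+s(\theta-\theta_0)\}\,ds .
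\]
The two hypotheses give $E|E(F\mid w)|>0$ throughout $\mathcal T$. By the monotonicity and compactness argument in (a), $E|E(F\mid\mathcal C_l)|$ has a positive minimum for some $l$. Hence $G_l(\theta)\ge c\|\theta-\theta_0\|$. By \eqref{gconv}, \eqref{Slow} and $K=o(n)$, with probability tending to one,
\begin{equation}\label{curv}
S(\theta)\ge cn\|\theta-\theta_0\|^2\qquad\text{for all }\theta\in\Theta .
\end{equation}
With \eqref{basic}, this gives the rate for $\hat\theta$. The rate for $\hat\mu$ follows as at the end of Section S2. \qed

\subsection*{S5. Proof of Theorem \ref{thm:clt}}

All moments in this section are conditional on $\F$. We work on the $\F$-measurable event where $n_A\le2Mn$ and \eqref{curv} holds.

\emph{Linearisation.} The eigenvalues of $H=\nabla^2S(\theta_0)$ lie in $[cn,Cn]$, and the third derivatives of $S$ are bounded by $Cn$. By \eqref{unif}, $\nabla^2Q=H+o_p(n)$ uniformly between $\theta_0$ and $\hat\theta$. Put $T_k=\nabla Q_k(\theta_0)$ and $T=\sum_kT_k=O_p(n\sqrt r)$. With probability tending to one $\nabla Q(\hat\theta)=0$, so $\hat\theta-\theta_0=-H^{-1}T+o_p(\sqrt r)$.

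The function $\hat\mu(\theta)$ has bounded second derivatives, and $\nabla\hat\mu(\theta_0)\to\kappa$ in probability by Chebyshev's inequality. With $a=H^{-1}\kappa$, identity \eqref{hajek} gives
\begin{equation}\label{expand}
\hat\mu-\mu_y=U-a^TT+o_p(\sqrt r),\qquad\|a\|\asymp1/n,\qquad\hat a-a=o_p(1/n).
\end{equation}
Let $\dot u_i=\nabla u(v_i;\theta_0)$. For $i\in A_k$, let $h_i=\lambda_k\sum_{j\in A_k\setminus\{i\}}\omega_j\dot u_j$, which is bounded. Then
\begin{equation}\label{Tk}
T_k=2\sum_{i\in A_k}\omega_ie_ih_i+2\lambda_k\sum_{i<j\in A_k}\omega_i\omega_je_ie_j(\dot u_i+\dot u_j).
\end{equation}
The $e_i$ are independent and centred, with $Ee_i^2\asymp1/b$ and $E|e_i|^j\le Cb^{1-j}$ for $2\le j\le4$.

\emph{Size of the variance.} Since $H=2\sum_k\lambda_k\sum_{i\ne j\in A_k}\omega_i\omega_j\dot u_i\dot u_j^T$,
\[
cn\|a\|^2\le a^THa=2\sum_{i\in A}\omega_i(a^T\dot u_i)(a^Th_i)\le C\sum_k\lambda_kY_k,
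\]
where $Y_k=\sum_{i<j\in A_k}\{a^T(\dot u_i+\dot u_j)\}^2\le Cn_k^2\|a\|^2$. Two applications of the Cauchy--Schwarz inequality yield
\[
\sum_{i\in A}(a^Th_i)^2\ge cn\|a\|^2,\qquad\sum_k\lambda_k^2Y_k\ge\frac{cn^2\|a\|^2}{\sum_kn_k^2}.
\]
The terms in \eqref{Tk} are uncorrelated, so $\Var(a^TT)\ge c\{m^{-1}+(b^2\sum_kn_k^2)^{-1}\}$. Also $\Var(U)\le C/(Nb)=o(r)$. Under either condition on the cells, $\sigma^2=\Var(U-a^TT)$ therefore satisfies $r/\sigma^2=O_p(1)$.

\emph{Normality.} The first sum in \eqref{Tk} has fourth moment at most $C(n_kb^{-3}+n_k^2b^{-2})$. Expand the fourth power of the second sum. A term with nonzero mean involves $j\in\{2,3,4\}$ distinct units and contributes at most $C\lambda_k^4b^{j-8}$. There are at most $Cn_k^j$ such terms, for a total of at most $C\lambda_k^4(n_k^2b^{-6}+n_k^4b^{-4})$. Using $\lambda_kn_k\le1$ and $\lambda_k\le K/n$,
\begin{equation}\label{four}
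\sum_kE\|T_k\|^4\le C\Bigl(\frac n{b^3}+\frac{n\max_kn_k}{b^2}+\frac{K^3}{n^2b^6}+\frac K{b^4}\Bigr)=o_p(n^4r^2).
\end{equation}
Indeed, after division by $n^4r^2=(n/b+K/b^2)^2$, the four terms are at most $1/m$, $\max_kn_k/n$, $K/m^2$ and $1/m$.

Split $U-a^TT$ into independent centred contributions from the sets $A_k$ and the single units outside $A$. The fourth moments of the contributions to $U$ total at most
\[
CN^{-4}(Nb^{-3}+nb^{-2}\max_kn_k)=o_p(r^2).
\]
Lyapunov's theorem, applied conditionally on $\F$, and \eqref{expand} give $(\hat\mu-\mu_y)/\sigma\to N(0,1)$ in distribution.

\emph{Estimation of the variance.} We treat the three parts of $\hat\sigma^2$ in turn. With $(\theta_0,\mu_y)$ in place of $(\hat\theta,\hat\mu)$, the statistic $Nb\hat V$ has mean $Nb\Var(U)$ and variance $O\{1/(Nb)\}$. Its Lipschitz constant in these arguments is at most $C|B|/(Nb)=O_p(1)$. Hence $\hat V-\Var(U)=o_p(r)$.

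Next, $Nb\hat\Gamma/2$ is $[\psi,\nabla\xi]$ evaluated at $(\hat\theta,\hat\mu)$, where
\[
\psi_i(\theta,\mu)=b\,\omega_i\delta_i\{1-\pi(v_i;\theta)\}\pi(v_i;\theta)^{-2}(y_i-\mu).
\]
This function is affine in $\mu$, and its two coefficients meet the conditions of Lemma \ref{lem:noise}. So $[\psi,\nabla\xi]$ differs from its mean by $o_p(n)$, uniformly in $\theta$ and $|\mu|\le M$. That mean is $Cn$-Lipschitz and, by \eqref{Tk}, equals $Nb\Cov(U,T)/2$ at $(\theta_0,\mu_y)$. Thus $\hat\Gamma-\Cov(U,T)=o_p(nr)$, while $\|\Cov(U,T)\|\le Cnr$.

Finally, \eqref{four} gives $\sum_kT_kT_k^T=\Var(T)+o_p(n^2r)$, and $\|\Var(T)\|\le Cn^2r$. The single-cell bounds in Lemma \ref{lem:noise} give
\[
E\sum_k\sup_\Theta\|\nabla^2Q_k\|^2\le C\Bigl(\sum_kn_k^2+n^2r\Bigr)=o_p(n^2).
\]
Hence $\sum_k\|\nabla Q_k(\hat\theta)-T_k\|^2=o_p(n^2r)$. Combining these facts with \eqref{expand} yields $\hat\sigma^2-\sigma^2=o_p(r)$. Since $r/\sigma^2=O_p(1)$, Slutsky's theorem completes the proof. \qed

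\end{document}
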